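# Comparison of rough regression curves on quantile designs — a lattice point approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two regression curves, Hölder continuous of order $\alpha$, are observed with Gaussian errors at the quantiles of two positive design densities. The samples have comparable sizes and total size $N$. We ask how large the difference of the curves must be, on an interval of fixed length, in order to be detected. The minimax rate turns out to be determined by the lattice points near the dilated P–P curve of the designs.

Suppose that the densities are continuously differentiable and that the derivative of their ratio does not vanish. Then the rate is $N^{-2\alpha/(2\alpha+1)}$ for $1/4\le\alpha\le1/2$. For $\alpha<1/4$ it lies between $N^{-1/3}$ and $N^{-3\alpha/(2+\alpha)}$. Both bounds are sharp: for a generic design of this kind (in the sense of Baire), every exponent between them occurs along a subsequence of sample sizes. The second bound rests on a sharp lower estimate for the number of lattice points near a convex curve. If both designs are given a random start, the rate $N^{-2\alpha/(2\alpha+1)}$ holds for all $\alpha\le1/2$ with probability tending to one.

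AMS Classification: Primary 62G10, Secondary 62C20, 11P21
Keywords and Phrases: comparison of regression curves, quantile design, minimax testing, lattice points near a curve, Farey fractions

## 1 Introduction

Consider two samples of total size $N=n_1+n_2$,

$$Y_{ij}=f_i(t_{ij})+\sigma_i(t_{ij})\varepsilon_{ij},\qquad j=1,\dots,n_i;\quad i=1,2,\tag{1.1}$$

with independent standardized errors. The design points are quantiles of positive densities $r_1,r_2$ on $[0,1]$ [see Sacks and Ylvisaker (1970)], that is

$$R_i(t_{ij})=\frac j{n_i},\qquad R_i(t)=\int_0^t r_i(x)\,dx.\tag{1.2}$$

We wish to test whether $f_1=f_2$.

If the two designs coincide, the differences $Y_{1j}-Y_{2j}$ are free of the common curve. Alternatives of order $N^{-1/2}$ can then be detected however rough this curve is [see Delgado (1993)]. Unequal designs were studied by Kulasekera (1995), Dette and Munk (1998) and Dette and Neumeyer (2000), among others. The last authors retain the rate $N^{-1/2}$ for random designs and curves with two or more derivatives. For Kulasekera's residual process they also find the same limit, up to a change of time, under (1.2) and under random sampling. For smooth curves the precise position of the design points thus plays no role. This suggests asking what the rate is under (1.2) when the designs differ and the curves are rough.

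Partial answers are available from the literature on treatment effects. Armstrong and Kolesár (2021), building on Donoho (1994), characterize optimal inference for a given design by a convex program. They also show that, in dimension one, the parametric rate requires smoothness at least $1/2$. Gao and Han (2020) obtain minimax estimation rates by discarding poorly matched observations. They treat random designs and fixed designs in which one uniform grid is a translate of the other, so that all pairs are matched equally well. When the design densities have no smoothness, the exponent $2\alpha/(2\alpha+1)$ appears for random designs and Hölder order $\alpha<1/2$ [see Robins, Tchetgen Tchetgen, Li and van der Vaart (2009)]. It corresponds to about $N^2h$ pairs of design points at distance at most $h$. None of these results gives the rate for quantile designs with different densities.

The purpose of this paper is to show that this is an arithmetic problem, and to solve it for Gaussian errors and $C^1$ densities whose ratio has a nonvanishing derivative. The exponent $2\alpha/(2\alpha+1)$ holds for all these designs if $1/4\le\alpha\le1/2$. Below $1/4$ we determine the exact range of possible exponents, namely $[3\alpha/(2+\alpha),1/3]$. It contains $2\alpha/(2\alpha+1)$ in its interior, so that a quantile design may be better or worse than the count $N^2h$ predicts by a power of $N$. A generic design is both, for different sample sizes.

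Section 2 contains the main results. Section 3 explains the connection with lattice points and gives two examples. Section 4 describes two situations in which the irregular behaviour disappears. The proofs are collected in Section 5.

## 2 Close pairs and the rate of detection

Throughout, the errors are standard normal, and the functions $\sigma_i$ are fixed and bounded away from $0$ and $\infty$. The densities $r_i$ are continuous and positive on $[0,1]$, and $n_1,n_2\ge\kappa N$ for some $\kappa>0$. The letters $c,C$ denote positive constants, independent of $N$, which may change from line to line. We write $a_N\asymp b_N$ if $cb_N\le a_N\le Cb_N$. All estimates refer to sufficiently large $N$.

Fix $0<\alpha\le1$, $L>0$ and $0<b<1$. Let $\mathcal H$ be the class of functions on $[0,1]$ with $|f(x)-f(y)|\le L|x-y|^\alpha$. The letter $I$ always denotes a closed subinterval of $[0,1]$ of length $b$. We test

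$$H_0: f_1=f_2\in\mathcal H\qquad\text{versus}\qquad H_1(\theta): f_1,f_2\in\mathcal H,\ \ |f_1-f_2|\ge\theta\text{ on some }I.$$

For a fixed $\gamma\in(0,1/2)$, the *detection rate* $\rho_N$ is the infimum of all $\theta$ for which some test has level $\gamma$ on $H_0$ and power at least $1-\gamma$ on $H_1(\theta)$. Define

$$d_j=\min_k|t_{1j}-t_{2k}|,\qquad M(h,I)=\#\{j: t_{1j}\in I,\ d_j\le h\},$$

$$\omega_N=\max_I\ \inf_{h>0}\big\{h^\alpha+M(h,I)^{-1/2}\big\}.\tag{2.1}$$

Our first result is a two-point argument of the type used by the authors cited above. It reduces the testing problem to counting.

**Theorem 2.1.** *We have $\rho_N\asymp\omega_N$. The constants depend on $r_1,r_2$ only through their minima and maxima.*

The test attaining this rate averages Delgado's differences over pairs of nearly coincident design points. It needs $\alpha,L,b$ and an upper bound for the variances, but not normality. Since $d_j\le C/N$ for all $j$, we always have

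$$cN^{-1/2}\le\omega_N\le C(N^{-\alpha}+N^{-1/2}).\tag{2.2}$$

Only the case $\alpha<1/2$ therefore requires further study. Our main assumption is

$$r_1,r_2\in C^1([0,1]),\qquad (r_2/r_1)'(x)\ne0\quad\text{for all }x\in[0,1].\tag{2.3}$$

It holds, for example, for two different members of a truncated normal location family.

**Theorem 2.2.** *Assume (2.3).*

*(a) If $1/4\le\alpha\le1/2$, then $\rho_N\asymp N^{-2\alpha/(2\alpha+1)}$.*

*(b) If $0<\alpha<1/4$, then $cN^{-1/3}\le\rho_N\le CN^{-3\alpha/(2+\alpha)}$.*

The gap in (b) cannot be narrowed. To state this, fix a positive density $r_1\in C^1$ and a choice of $(n_1,n_2)$ for every $N$. Let $\mathcal R$ be the set of positive $C^1$ densities $r_2$ with $(r_2/r_1)'>0$, equipped with the $C^1$ norm.

**Theorem 2.3.** *Let $0<\alpha<1/4$.*

*(a) For every $r_2\in\mathcal R$ and $\epsilon>0$ there are $c,C$ with the following property. For each large $N$ there exist $r_N^-,r_N^+\in\mathcal R$, within distance $\epsilon$ of $r_2$, such that*

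$$\rho_N(r_N^-)\le CN^{-1/3},\qquad \rho_N(r_N^+)\ge cN^{-3\alpha/(2+\alpha)}.$$

*(b) For all $r_2$ in a dense $G_\delta$ subset of $\mathcal R$, the set of limit points of $-\log\rho_N/\log N$ is the whole interval*

$$\Big[\frac{3\alpha}{2+\alpha},\ \frac13\Big].$$

For $\alpha=1/10$, for instance, the exponent of a generic design moves through all of $[1/7,1/3]$, whereas $2\alpha/(2\alpha+1)=1/6$.

**Remark 2.4.** For $d$ covariates the threshold becomes $d/4$. Take the $d$-fold products of the designs (1.2), use the maximum norm, and replace the intervals $I$ by cubes of side $b$. Then $M(h,I_1\times\dots\times I_d)=\prod_lM(h,I_l)$. The proof of Theorem 2.1 applies with products of the index sets in the upper bound and with the cube $I^d$ in the lower bound. It gives the rate $\omega_N^d$, where $\omega_N$ is computed with $\alpha/d$ in place of $\alpha$. In terms of the total sample size, which is of order $N^d$, Theorems 2.2 and 2.3 therefore hold with $\alpha/d$ in place of $\alpha$. In particular, Lipschitz curves fall into the irregular range when $d\ge5$.

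## 3 Some remarks on lattice points near a curve

Let $\phi=R_2\circ R_1^{-1}$ be the P–P curve of the designs, and let $\|x\|$ be the distance from $x$ to the nearest integer. Put

$$F(x)=n_2\,\phi(x/n_1),\qquad A(\delta,J)=\#\{j\in J\cap\mathbb Z:\|F(j)\|\le\delta\}.$$

Because $n_2\{R_2(t_{1j})-R_2(t_{2k})\}=F(j)-k$, we have $d_j\ge c\|F(j)\|/N$ for all $j$, and $d_j\le C\|F(j)\|/N$ whenever $F(j)\ge1$. Close pairs of design points are thus lattice points near the graph of $F$.

Divide $[0,n_1]$ into a fixed number of equal intervals, and call all but the first and the last of them *blocks*. We take their number so large that each interval $J_I=n_1R_1(I)$ contains a block. Then (2.1) gives, for $0\le\delta\le1/2$ and every $I$,

$$\omega_N\le C(\delta/N)^\alpha+\max_{\text{blocks }J}A(\delta,J)^{-1/2},\tag{3.1}$$

$$\omega_N\ge\min\{c(\delta/N)^\alpha,\ A(\delta,J_I)^{-1/2}\}.\tag{3.2}$$

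For (3.2), distinguish the cases $h\ge c\delta/N$ and $h<c\delta/N$. For $\alpha\le1/2$ let $\delta_N=\frac14N^{-(1-2\alpha)/(1+2\alpha)}$, so that $N\delta_N\asymp N^{4\alpha/(1+2\alpha)}$. By (3.1), (3.2) and Theorem 2.1, the relation $\rho_N\asymp N^{-2\alpha/(2\alpha+1)}$ follows from

$$A(\delta_N,J)\asymp N\delta_N\quad\text{for all blocks }J\text{ and for }J=[0,n_1].\tag{3.3}$$

Under (2.3) the function $\phi''$ is continuous and has no zero. Hence $F$ or $-F$ satisfies, with $n=n_1$ and some $\Lambda\ge1$,

$$F\in C^2([0,n]),\quad n\le N,\quad |F'|\le\Lambda,\quad \frac1{\Lambda N}\le F''\le\frac\Lambda N.\tag{3.4}$$

We call $\tilde F\in C^2([0,n])$ an *$\epsilon$-perturbation* of $F$ if $|\tilde F''-F''|\le\epsilon/N$ and $\tilde F=F$ near $0$ and $n$. Its counting function is denoted by $\tilde A$.

**Theorem 3.1.** *Let $F$ be any function satisfying (3.4), let $\eta,\epsilon>0$, and let $J\subset[0,n]$ be an interval of length at least $\eta N$.*

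*(a) There is a constant $C_0$ such that, for $C_0N^{-1/2}\le\delta\le1/2$,*

$$c\min\{\delta N,\ \delta^4N^2\}\le A(\delta,J)\le C(\delta N+N^{2/3}).$$

*(b) There is an $\epsilon$-perturbation, with $\tilde F-F$ supported in the interior of $J$, such that $\tilde A(0,J)\ge cN^{2/3}$.*

*(c) If $J\subset[\eta N,n-\eta N]$ and $\delta=N^{-\beta}$ with $1/3<\beta<1/2$, there is an $\epsilon$-perturbation such that $\tilde A(\delta,J)\le C\delta^4N^2$.*

*The constants depend only on $\Lambda,\eta$ and, in (b) and (c), on $\epsilon$.*

The upper bound in (a), and the lower bound for $\delta\ge CN^{-1/3}$, are classical results of van der Corput. Part (b) is a perturbative form of the construction of Jarník (1926). Plagne (1999) gave a version for a single curve along a sequence of dilations, and Deshouillers and Ubis (2018) a version for short arcs. The use of rational slopes, and the grouping of lattice points along rational lines, are standard in this field [see Huxley (1989, 1996)].

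We know of no reference for the lower bound $\delta^4N^2$ or for its sharpness (c), which together produce the exponent $3\alpha/(2+\alpha)$. The endpoint $\delta\asymp N^{-1/2}$ corresponds to the bound of Bambah and Chowla (1947) for gaps between sums of two squares.

**Example 3.2.** Theorem 2.2 fails without curvature. Let $r_1=r_2$ and $\alpha<1/2$. If $n_2=n_1$, then $\rho_N\asymp N^{-1/2}$. If $n_2=n_1+1$, then $\|F(j)\|=\|j/n_1\|$ is bounded away from $0$ on $J_I$ for the central interval $I$. By (3.2) and (2.2), $\rho_N\asymp N^{-\alpha}$.

**Example 3.3.** Oscillation also occurs for polynomial densities. Let $r_1\equiv1$, $r_2(x)=x+1/2$ and $n_1=n_2=n$, so that $F(j)=j(j+n)/(2n)$.

If $n=m^2$, then $F(2lm)=l(2l+m)$ is an integer for every integer $l$. Each block contains at least $cm$ such points, and (3.1) gives $\rho_N\le CN^{-1/4}$.

If $n$ is an odd prime, then $F(j)=s_j/n$ with integers $s_j$ satisfying $2s_j\equiv j^2\pmod n$. Each residue is taken at most twice, so $A(\delta,[0,n])\le C(n\delta+1)$. Now (3.2) gives $\rho_N\ge cN^{-2\alpha/(2\alpha+1)}$ for $\alpha\le1/2$.

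For $\alpha<1/6$, square sample sizes are therefore better than prime sample sizes by a power of $N$.

The designs in Theorem 2.3(b) are generic among $C^1$ densities. We do not determine the exact range of exponents for a prescribed pair of smoother densities when $\alpha<1/4$. By (3.1) and (3.2), that is a lattice point problem of the same kind as the circle problem.

## 4 Typical sample sizes and designs with a random start

For $\alpha>1/6$ the exceptional sample sizes are rare, even without assumption (2.3).

**Theorem 4.1.** *Let $1/6<\alpha\le1/2$. There are constants $\zeta,c,C>0$ such that, for every large $n_1$, all but $Cn_1^{1-\zeta}$ of the values $n_2$ with $n_1,n_2\ge\kappa N$ satisfy*

$$cN^{-2\alpha/(2\alpha+1)}\le\rho_N\le CN^{-2\alpha/(2\alpha+1)}.\tag{4.1}$$

An experimenter can protect against the slow rates, for all $\alpha$, by drawing two random numbers. Let $U_1,U_2$ be independent and uniform on $[0,1)$, and replace (1.2) by

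$$R_i(t_{ij})=\frac{j-U_i}{n_i}.\tag{4.2}$$

**Theorem 4.2.** *Assume (2.3) and $0<\alpha\le1/2$. Let $\rho_N$ be the detection rate for the realized design (4.2). There are $c,C$ such that (4.1) holds with probability tending to one.*

The variance estimate behind this result follows the method of Kendall (1948); for thin annuli see Colzani, Gariboldi and Gigante (2018).

**Remark 4.3.** All our rates concern level and power given the design. If the design points are drawn independently from known densities and the level is only required unconditionally, then weighting by $1/r_i$ gives the rate $N^{-1/2}$ for uniformly bounded curves. Armstrong and Kolesár (2021) discuss this distinction. It does not arise for the deterministic design (1.2).

## 5 Proofs

We write $e(x)=\exp(2\pi ix)$. Let $\psi$ be a fixed smooth even function with values in $[0,1]$, support in $(-1,1)$ and $\psi(0)=1$. Put $\Psi=\max|\psi''|$.

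### 5.1 Proof of Theorem 2.1

We use only two properties of the designs. Within each design the spacings are at least $c/N$, and every point of $[0,1]$ lies within $C/N$ of each design. Both properties also hold under (4.2).

*Upper bound.* Put $h=(2\omega_N)^{1/\alpha}$ and call $j$ *matched* if $d_j\le h$. By (2.1), every $I$ contains at least $(2\omega_N)^{-2}$ matched points $t_{1j}$. Let $m=\lceil(2\omega_N)^{-2}/2\rceil$.

Divide $[0,1]$ into $p=\lceil1/b\rceil$ consecutive cells of length $b$, the last possibly shorter. From each cell containing at least $m$ matched points, form the set of its first $m$ and the set of its last $m$ matched indices. This gives at most $2p$ sets $G$. Every $I$ is the union of a final segment of one cell and an initial segment of the next, and one of these segments contains at least $m$ matched points. Hence every $I$ contains all the points $t_{1j}$, $j\in G$, of some set $G$.

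Let $t_{2k(j)}$ be a nearest neighbour of $t_{1j}$ and define

$$Z_G=\frac1m\sum_{j\in G}(Y_{1j}-Y_{2k(j)}).$$

Each $k$ occurs as $k(j)$ for a bounded number of $j$, so $\operatorname{Var}Z_G\le v/m$ for a constant $v$. Since $f_2\in\mathcal H$,

$$\Big|EZ_G-\frac1m\sum_{j\in G}(f_1-f_2)(t_{1j})\Big|\le Lh^\alpha.$$

Reject $H_0$ if $\max_G|Z_G|>Lh^\alpha+\lambda$, where $\lambda^2=2pv/(\gamma m)$. By Chebyshev's inequality the level is at most $\gamma$.

Under $H_1(\theta)$ the continuous function $f_1-f_2$ has constant sign on the interval $I$ in question, so $|EZ_G|\ge\theta-Lh^\alpha$ for some $G$. The power is therefore at least $1-\gamma$ if $\theta>2Lh^\alpha+2\lambda$. The right side is at most $C\omega_N$.

*Lower bound.* Let $I$ attain the maximum in (2.1). Put $\theta=c_0\omega_N$ with $c_0\le L/4$, and $h=(2\theta/L)^{1/\alpha}$. Then $h^\alpha\le\omega_N/2$, and so $M(h,I)\le4/\omega_N^2$. Define

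$$\Delta(x)=\Big(1-\frac{\operatorname{dist}(x,I)}h\Big)_+,\qquad g(x)=\theta\Delta(x)\min\Big\{1,\frac{\min_k|x-t_{2k}|}h\Big\}.$$

A $1/h$-Lipschitz function with values in $[0,1]$ has Hölder constant at most $h^{-\alpha}$. Thus $g$ and $\theta\Delta$ belong to $\mathcal H$. The pair $(f_1,f_2)=(g,g)$ lies in $H_0$, and $(\theta\Delta,0)$ lies in $H_1(\theta)$.

The two mean vectors agree on the second sample. On the first sample they differ by at most $\theta$, and only where $d_j<h$ and $\operatorname{dist}(t_{1j},I)<h$. Their squared distance is at most

$$\theta^2\{M(h,I)+C(1+Nh)\}\le4c_0^2+C\omega_N^2+CN\omega_N^{2+1/\alpha}=4c_0^2+o(1),$$

where we used (2.2). For small $c_0$ the two Gaussian laws are at total variation distance less than $1-2\gamma$. Hence $\rho_N\ge c_0\omega_N$. $\square$

### 5.2 Proof of Theorem 3.1 (a) and (b)

For a reduced fraction $a/q$ in the range of $F'$, let $x_{a/q}$ solve $F'(x)=a/q$. Distinct fractions differ by at least $1/(qq')$, so that

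$$|x_{a/q}-x_{a'/q'}|\ge\frac N{\Lambda qq'}.\tag{5.1}$$

**Lemma 5.1.** *There is a constant $Q_0$ such that, for $Q_0\le Q\le cN^{1/3}$, the interval $J$ contains at least $cQ^2$ integers $j$ with $\|F(j)\|\le C(Q/N)^{1/2}$. They are at distance at least $N/(2\Lambda Q^2)$ from each other and at least $\eta N/4$ from the endpoints of $J$.*

**Proof.** The image under $F'$ of the middle third of $J$ is an interval $W\subset[-\Lambda,\Lambda]$ of length at least $\eta/(3\Lambda)$. By Möbius inversion it contains $3\pi^{-2}|W|Q^2+O(Q\log Q)\ge cQ^2$ reduced fractions $a/q$ with $q\le Q$.

For one of these, put $x_0=x_{a/q}$ and $P(x)=qF(x)-ax$. Since $P(x)-P(x_0)\ge q(x-x_0)^2/(2\Lambda N)$, the function $P$ takes an integer value $z$ at some $\xi\in[x_0,x_0+(2\Lambda N/q)^{1/2}]$. Choose the integer $j\in[\xi,\xi+q)$ for which $k=(aj+z)/q$ is an integer. As $q^3\le N$,

$$0\le j-x_0\le C_1(N/q)^{1/2},\qquad C_1=(2\Lambda)^{1/2}+1.$$

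Consequently

$$|F(j)-k|=\frac{|P(j)-P(\xi)|}q\le\max_{[\xi,j]}|P'|\le\frac{\Lambda q(j-x_0)}N\le\Lambda C_1\Big(\frac QN\Big)^{1/2}.$$

For any $q'\le Q$ we also have $j-x_0\le C_1(Q^3/N)^{1/2}N/(qq')$. This is at most $N/(2\Lambda qq')$ if $Q\le cN^{1/3}$ with $c$ small. By (5.1), the integers obtained from different fractions are separated as claimed. They stay away from the endpoints of $J$ because $j-x_0=O(N^{1/2})$. $\square$

*Part (a).* The Erdős–Turán inequality [see Montgomery (1994), Chapter 1] states that, for every integer $V\ge1$,

$$\big|A(\delta,J)-2\delta\,\#(J\cap\mathbb Z)\big|\le C\Big\{\frac NV+\sum_{k\le V}\frac1k\Big|\sum_{j\in J}e(kF(j))\Big|\Big\}.\tag{5.2}$$

Van der Corput's second derivative test [see Graham and Kolesnik (1991), Theorem 2.2] bounds an exponential sum of length $\ell$, whose phase has second derivative of order $\lambda$, by $C(\ell\lambda^{1/2}+\lambda^{-1/2})$. The inner sum in (5.2) is therefore at most $C(kN)^{1/2}$. With $V=\lceil N^{1/3}\rceil$ the right side is $O(N^{2/3})$.

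This proves the upper bound, and also the lower bound for $\delta\ge C_2N^{-1/3}$ with $C_2$ large. For $C_0N^{-1/2}\le\delta\le C_2N^{-1/3}$, apply Lemma 5.1 with $Q=c\delta^2N$, taking first $c$ small and then $C_0$ large.

*Part (b).* Lemma 5.1 with $Q=cN^{1/3}$ gives at least $cN^{2/3}$ integers $j$, spaced at least $c_1N^{1/3}$ apart, with $\|F(j)\|\le C_3N^{-1/3}$. Retain every $m$th of them. For each retained $j$, let $k$ be the integer nearest to $F(j)$, and add to $F$ the function

$$(k-F(j))\,\psi\big((x-j)/w\big),\qquad w=mc_1N^{1/3}/2.$$

The supports are disjoint and lie in the interior of $J$. The second derivative changes by at most $4C_3\Psi/(m^2c_1^2N)$, which is at most $\epsilon/N$ for a large constant $m$. The new function takes integer values at all retained points. $\square$

### 5.3 Proof of Theorem 3.1 (c)

We perturb $F$ twice. The first perturbation moves tangents of rational slope away from the lattice lines of that slope. The second moves the curve away from isolated lattice points. The points that remain will be attached to slopes with denominator $O(N\delta^2)$ and can be counted.

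We may assume $\epsilon\le1/(2\Lambda)$. Define constants, in this order, by

$$D^2=16\Psi/\epsilon,\qquad E=6+2\Lambda D^2,\qquad K=2(4\Lambda^3E^2+3D^2),\qquad B^2=2K\Psi/\epsilon.$$

Put $Q=D(N\delta)^{1/2}$. Since $\beta>1/3$, we have $Q\delta\to0$.

*Step 1: rational tangents.* Let $\mathcal Q$ be the set of reduced fractions $a/q$ with $q\le Q$ and $x_{a/q}\in[\eta N/2,n-\eta N/2]$. Put

$$\tau_q=\min\{1/4,\ KN\delta^2/q\},\qquad \ell_q=BN\delta/q.$$

For $a/q\in\mathcal Q$ choose $u_{a/q}\in[-\tau_q,\tau_q]$ such that $\|qF(x_{a/q})-ax_{a/q}+u_{a/q}\|\ge\tau_q$. Define

$$F_1(x)=F(x)+\sum_{a/q\in\mathcal Q}\frac{u_{a/q}}q\,\psi\Big(\frac{x-x_{a/q}}{\ell_q}\Big).$$

We have $\ell_q+\ell_{q'}\le2BQ\delta N/(qq')$, so the supports are disjoint by (5.1). They avoid $0$ and $n$ because $\ell_q=o(N)$. It follows that

$$|F_1'-F'|\le C\delta,\qquad |F_1''-F''|\le\frac{K\Psi}{B^2N}=\frac\epsilon{2N},\qquad \frac1{2\Lambda N}\le F_1''\le\frac{2\Lambda}N.$$

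Since $\psi(0)=1$ and $\psi'(0)=0$, every $a/q\in\mathcal Q$ satisfies

$$F_1'(x_{a/q})=a/q,\qquad \|qF_1(x_{a/q})-ax_{a/q}\|\ge\tau_q.\tag{5.3}$$

*Step 2: isolated points.* Let $\mathcal S$ be the set of integers $j\in[0,n]$ with $\|F_1(j)\|\le3\delta$. Call $j\in\mathcal S\cap J$ *isolated* if all other elements of $\mathcal S$ are at distance greater than $Q$ from $j$. For each isolated $j$, add $\pm2\delta\,\psi(2(x-j)/Q)$ to $F_1$, with the sign that moves $F_1(j)$ away from its nearest integer. Let $\tilde F$ be the result.

The supports are again disjoint and avoid $0$ and $n$. Moreover $|\tilde F''-F_1''|\le8\delta\Psi/Q^2=\epsilon/(2N)$, so $\tilde F$ is an $\epsilon$-perturbation of $F$.

At isolated points $\|\tilde F(j)\|\ge2\delta$. At integers outside $\mathcal S$ we have $\|\tilde F(j)\|>\delta$, because $|\tilde F-F_1|\le2\delta$. Thus $\tilde A(\delta,J)$ is at most the number of non-isolated points of $\mathcal S\cap J$.

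*Step 3: the remaining points have slopes with small denominators.* Let $j\in\mathcal S\cap J$ be non-isolated, and choose $j'\in\mathcal S$ with $0<|j'-j|\le Q$. Let $k,k'$ be the integers nearest to $F_1(j),F_1(j')$. Write $(k'-k)/(j'-j)=a/q$ in lowest terms, so that $q\le|j'-j|\le Q$. The mean value theorem and the identity $Q/N=D^2\delta/Q$ give

$$\Big|F_1'(j)-\frac aq\Big|\le\frac{6\delta}q+\frac{2\Lambda Q}N\le\frac{E\delta}q.$$

In particular $|F'(j)-a/q|\le C\delta$. Since $j\in[\eta N,n-\eta N]$, this implies $a/q\in\mathcal Q$.

Put $x_0=x_{a/q}$, $P(x)=qF_1(x)-ax$ and $z=qk-aj\in\mathbb Z$. By (5.3), $P'(x_0)=0$ and $|j-x_0|\le2\Lambda EN\delta/q$. Using also $q^2\le D^2N\delta$, we obtain

$$0\le P(j)-P(x_0)\le\frac{4\Lambda^3E^2N\delta^2}q,\qquad |z-P(j)|\le3q\delta\le\frac{3D^2N\delta^2}q.\tag{5.4}$$

By (5.3) and (5.4), the number $y=z-P(x_0)$ satisfies

$$\tau_q\le|y|\le y_q:=\frac{KN\delta^2}{2q}.$$

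This is impossible if $\tau_q=KN\delta^2/q$. Therefore $\tau_q=1/4$, and hence $q\le2KN\delta^2$. Finally, (5.4) gives $y\ge-3q\delta\ge-1/8$, so that

$$1/4\le y\le y_q.\tag{5.5}$$

*Step 4: counting.* Fix $a/q$ and $z$ satisfying (5.5). Every associated $j$ satisfies $aj\equiv-z\pmod q$, which determines $j$ modulo $q$. It also lies in the set $\{x:|P(x)-z|\le3q\delta\}$.

On this set $P(x)-P(x_0)\ge y/2$. By convexity the set consists of at most two intervals, and on them

$$P'(x)^2\ge2\,(\min P'')\,\{P(x)-P(x_0)\}\ge\frac{qy}{2\Lambda N}.$$

Each interval thus has length at most $Cq\delta\{N/(qy)\}^{1/2}$. The number of associated $j$ is at most $2+C\delta\{N/(qy)\}^{1/2}$.

As $z$ varies, $y$ moves through the range (5.5) in steps of one. The fraction $a/q$ therefore contributes at most

$$Cy_q+C\delta(N/q)^{1/2}y_q^{1/2}\le CN\delta^2/q$$

points. There are at most $2\Lambda q+1$ numerators for each $q$, and $q\le2KN\delta^2$. Summation gives $\tilde A(\delta,J)\le C\delta^4N^2$. $\square$

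### 5.4 Proof of Theorem 2.2

If $1/4\le\alpha\le1/2$, then $\delta_N\ge N^{-1/3}/4$. Theorem 3.1(a) yields (3.3), which proves (a).

Let $\alpha<1/4$. From (3.2) with $\delta=N^{-1/3}$ and Theorem 3.1(a) we get

$$\omega_N\ge c\min\{N^{-4\alpha/3},N^{-1/3}\}=cN^{-1/3}.$$

Next take $\delta=N^{-\beta}$ with $\beta=(1-\alpha)/(2+\alpha)\in(1/3,1/2)$. For this choice

$$(\delta/N)^\alpha=(\delta^4N^2)^{-1/2}=N^{-3\alpha/(2+\alpha)}.\tag{5.6}$$

The upper bound now follows from (3.1) and Theorem 3.1(a). $\square$

### 5.5 Proof of Theorem 2.3

*Part (a).* Let $\tilde F$ be an $\epsilon'$-perturbation of $F$ and put $\tilde\phi(u)=\tilde F(n_1u)/n_2$. Then $\tilde\phi=\phi$ near $0$ and $1$, and $|\tilde\phi''-\phi''|\le\epsilon'/\kappa$. The function $\tilde r_2=(\tilde\phi'\circ R_1)\,r_1$ integrates to one and is within $C\epsilon'$ of $r_2$ in the $C^1$ norm. For small $\epsilon'$ it belongs to $\mathcal R$, is within $\epsilon$ of $r_2$, and has minimum and maximum comparable to those of $r_2$. Its dilated P–P curve is $\tilde F$.

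To obtain $r_N^-$, apply Theorem 3.1(b) to each block. The perturbations have disjoint supports and can be added. Then use (3.1) with $\delta=0$.

To obtain $r_N^+$, let $I=[(1-b)/2,(1+b)/2]$ and apply Theorem 3.1(c) to $J_I$, with $\delta$ as in (5.6). Then use (3.2). In both cases Theorem 2.1 transfers the bound from $\omega_N$ to $\rho_N$.

*Part (b).* The infimum in (2.1) equals $\min_m\{d_{(m)}^\alpha+m^{-1/2}\}$, where $d_{(1)}\le d_{(2)}\le\dots$ are the ordered distances $d_j$ with $t_{1j}\in I$. These depend continuously on $r_2$. The maximum in (2.1) runs over finitely many index sets, which depend only on $r_1$ and $n_1$. Hence

$$\chi_N(r_2)=-\log\omega_N/\log N$$

is continuous on $\mathcal R$ for each large $N$.

For rational $s\in(3\alpha/(2+\alpha),1/3)$ and large $m\in\mathbb N$, consider the open set

$$\mathcal U_{s,m}=\{r_2\in\mathcal R:\ |\chi_N(r_2)-s|<1/m\text{ for some }N\ge m\}.$$

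Given $r_2$ and $\epsilon$, part (a) shows that $\chi_N(r_N^+)<s<\chi_N(r_N^-)$ for large $N$. The segment joining $r_N^+$ and $r_N^-$ lies in $\mathcal R$ and within $\epsilon$ of $r_2$, and $\chi_N$ takes the value $s$ on it. Thus $\mathcal U_{s,m}$ is dense.

The set $\mathcal R$ is open in the complete space $\{r\in C^1:\int r=1\}$. By Baire's theorem, the intersection of all $\mathcal U_{s,m}$ is a dense $G_\delta$ set. For $r_2$ in this set every such $s$ is a limit point of $\chi_N(r_2)$, and hence of $-\log\rho_N/\log N$ by Theorem 2.1. The set of limit points is closed, and by Theorem 2.2(b) it is contained in the stated interval. $\square$

### 5.6 Proof of Theorem 4.1

Write $n=n_1$. Let $J$ be a block or the interval $[1,n]$; omitting $j=0$ changes the count in (3.3) by at most one. Put $S(m)=\sum_{j\in J}e(m\phi(j/n))$.

The numbers $\phi(j/n)$, $1\le j\le n$, are $c/n$-separated modulo one. The dual form of the large sieve inequality [see Montgomery (1978)] gives

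$$\sum_{m\le X}|S(m)|^2\le(X+n/c)\,n.$$

By the Cauchy–Schwarz inequality, $\sum_{m\le X}|S(m)|\le CXn^{1/2}$ for $X\ge n$.

Choose $\zeta>0$ with $1/2+2\zeta<4\alpha/(1+2\alpha)$, which is possible because $\alpha>1/6$. An integer $m\le Cn^2$ has at most $Cn^{\zeta/2}$ divisors. For $1\le T\le n$ it follows that

$$\sum_{n_2\le Cn}\ \sum_{T\le k<2T}\frac{|S(kn_2)|}k\le\frac{Cn^{\zeta/2}}T\sum_{m\le CTn}|S(m)|\le Cn^{3/2+\zeta/2}.$$

Now use (5.2) with $V=n$, noting that its inner sum is $S(kn_2)$. Summing over dyadic $T$ shows that the left sides of (5.2), with $\delta=\delta_N$, add up over all admissible $n_2$ to at most $Cn^{3/2+\zeta}$. All but $Cn^{1-\zeta}$ of them are therefore at most $n^{1/2+2\zeta}=o(N\delta_N)$. Only a bounded number of intervals $J$ is involved, so (3.3) holds outside the exceptional set. $\square$

### 5.7 Proof of Theorem 4.2

Under (4.2) we have $n_2\{R_2(t_{1j})-R_2(t_{2k})\}=F(j-U_1)-(k-U_2)$. Hence (3.1) and (3.2) remain valid, for $\delta<1/2$, with $A(\delta,J)$ replaced by

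$$A_U=\#\{(j,k)\in\mathbb Z^2:(j-U_1,k-U_2)\in\Sigma\},\qquad \Sigma=\{(x,y):x\in J,\ |y-F(x)|\le\delta\}.$$

The mean of $A_U$ is $2\delta|J|$. By Parseval's identity,

$$\operatorname{Var}A_U=\sum_{(l,k)\ne(0,0)}|\widehat{1_\Sigma}(l,k)|^2,\qquad |\widehat{1_\Sigma}(l,k)|\le C\min\Big\{\delta,\frac1{|k|}\Big\}\Big|\int_Je(kF(x)+lx)\,dx\Big|.$$

We apply van der Corput's estimates for integrals [see Graham and Kolesnik (1991), Chapter 3]. For $k\ne0$ the phase has second derivative at least $|k|/(\Lambda N)$ in modulus, so the integral is at most $C(N/|k|)^{1/2}$. For $|l|>2\Lambda|k|$ the first derivative is monotone and at least $|l|/2$ in modulus, so the integral is at most $C/|l|$.

For each $k$, the squared integrals with $(l,k)\ne(0,0)$ therefore sum to at most $CN$. This gives

$$\operatorname{Var}A_U\le CN\sum_{k\in\mathbb Z}\min\{\delta,1/|k|\}^2\le CN\delta.$$

Since $N\delta_N\to\infty$, Chebyshev's inequality shows that (3.3) holds for $A_U$ with probability tending to one. $\square$

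## References

T.B. Armstrong, M. Kolesár (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. Econometrica 89, 1141–1177.

R.P. Bambah, S. Chowla (1947). On numbers which can be expressed as a sum of two squares. Proc. Nat. Inst. Sci. India 13, 101–103.

L. Colzani, B. Gariboldi, G. Gigante (2018). Variance of lattice point counting in thin annuli. arXiv:1807.06889.

M.A. Delgado (1993). Testing the equality of nonparametric regression curves. Statist. Probab. Lett. 17, 199–204.

J.-M. Deshouillers, A. Ubis (2018). Integral points on convex curves. arXiv:1810.01154.

H. Dette, A. Munk (1998). Nonparametric comparison of several regression functions: exact and asymptotic theory. Ann. Statist. 26, 2339–2368.

H. Dette, N. Neumeyer (2000). Nonparametric comparison of regression curves — an empirical process approach. Preprint, Ruhr-Universität Bochum. Revised version in Ann. Statist. 31 (2003), 880–920.

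D.L. Donoho (1994). Statistical estimation and optimal recovery. Ann. Statist. 22, 238–270.

Z. Gao, Y. Han (2020). Minimax optimal nonparametric estimation of heterogeneous treatment effects. arXiv:2002.06471.

S.W. Graham, G. Kolesnik (1991). Van der Corput's Method of Exponential Sums. Cambridge University Press.

M.N. Huxley (1989). The integer points close to a curve. Mathematika 36, 198–215.

M.N. Huxley (1996). Area, Lattice Points and Exponential Sums. Oxford University Press.

V. Jarník (1926). Über die Gitterpunkte auf konvexen Kurven. Math. Z. 24, 500–518.

D.G. Kendall (1948). On the number of lattice points inside a random oval. Quart. J. Math. 19, 1–26.

K.B. Kulasekera (1995). Comparison of regression curves using quasi-residuals. J. Amer. Statist. Assoc. 90, 1085–1093.

H.L. Montgomery (1978). The analytic principle of the large sieve. Bull. Amer. Math. Soc. 84, 547–567.

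H.L. Montgomery (1994). Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis. American Mathematical Society.

A. Plagne (1999). A uniform version of Jarník's theorem. Acta Arith. 87, 255–267.

J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart (2009). Semiparametric minimax rates. Electron. J. Stat. 3, 1305–1321.

J. Sacks, D. Ylvisaker (1970). Designs for regression problems with correlated errors III. Ann. Math. Statist. 41, 2057–2074.
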